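# When Do Lifted Multi-label Problems Need an Ordering Constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex liftings of multi-label problems usually require the lifted variable to be monotone in the label or, equivalently, to be a nonnegative measure. The continuous model of Pock et al. omits this constraint. We ask when the omission is harmless for all nonnegative data terms. For a compact metric space of labels, it is harmless on every weighted graph if and only if weighted medians can always be chosen among the data points. This covers linear, cyclic, truncated linear and Potts metrics, and it implies that the model of Pock et al. is exact. For Total Variation with a smooth positive weight depending on pixel and label, in dimension at least two, we compute the least penalty on overhangs that gives exactness for all continuous nonnegative data terms. We also show that the infinite edges of Ishikawa's graph can be deleted for every convex prior minimized at zero.

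## 1 Introduction

Non-convex labeling problems are often convexified by replacing the unknown function with a surface in the product of the image domain and the label space. The surface is meant to be a graph. A surface that folds over assigns several labels to one pixel, so most methods forbid folds.

In the discrete setting, the layered network of Roy and Cox [1] has no such safeguard. Boykov et al. [2] exclude folds by adding a large constant to the data term. Ishikawa [3] uses edges of infinite capacity, as do later solvers [4]. In the continuous setting, monotonicity is built into the models of [5,6]. For general label metrics it becomes the nonnegativity constraint of the earthmover relaxation [7] and of its continuous versions [8,9].

The model of Pock et al. [10] is an exception. It minimizes

$$E(\phi)=\int |\nabla\phi|+\rho\,|\partial_\gamma\phi| \tag{1}$$

over functions that need not be monotone in the label $\gamma$. The equivalence proof in [10] evaluates (1) on subgraphs only, and so leaves open whether a folded surface can be cheaper than every graph. Sorting the values of $\phi$ does not settle this, since it can move the surface to expensive labels. The closest result we know is that the level sets order themselves when the data term is convex [11,12].

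In this paper we determine when the constraint can be dropped for *arbitrary* nonnegative data terms.

First, we characterize the compact label metrics for which nonnegativity is redundant on all graphs. They are those in which every weighted median problem is solved by one of its data points. For these metrics a single map removes negative mass without increasing the energy. For all others, the optimal value changes already on a star graph.

Second, we deduce that (1) is exact, and that none of its minimizers folds if $\rho>0$.

Third, we multiply $|\nabla\phi|$ by a smooth positive weight $w(x,\gamma)$ and consider continuous data terms. In dimension at least two, we find an explicit function $\kappa_w$ such that a continuous penalty $c$ on overhangs always gives exactness if and only if $c\ge\kappa_w$ pointwise.

Our rounding map adapts the divisible sandpile of Levine and Peres [13]. Its elementary step is a random projection in the sense of Ohta [14] and Ambrosio and Puglisi [15], who study linear maps onto a fixed subset. The weighted result uses isotonic regression [16]. To our knowledge, the two criteria and the redundancy statements are new.

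Section 2 treats Ishikawa's graph. Section 3 contains the main results and Section 4 gives examples. Section 5 concludes.

## 2 Ishikawa's Graph Without Infinite Edges

Let $(\mathcal V,\mathcal E)$ be a finite graph and consider

$$\min_{u\in\{0,\dots,K\}^{\mathcal V}}\ \sum_{(x,y)\in\mathcal E}P_{xy}(u_x-u_y)+\sum_{x\in\mathcal V}\rho_x(u_x), \tag{2}$$

where $\rho_x\ge0$ and each $P_{xy}$ is convex with $P_{xy}\ge P_{xy}(0)=0$. Such a prior can be written as

$$P_{xy}(t)=\sum_{r\ge0}a^r_{xy}(t-r)^++b^r_{xy}(-t-r)^+,\qquad a^r_{xy},\,b^r_{xy}\ge0.$$

We use the following form of Ishikawa's graph. It has nodes $(x,i)$ for $1\le i\le K$. All $(x,0)$ are identified with the source and all $(x,K+1)$ with the sink. There are three kinds of edges:

- Data edges $(x,i)\to(x,i+1)$ of capacity $\rho_x(i)$, for $0\le i\le K$.
- Prior edges $(x,i+r)\to(y,i)$ and $(y,i+r)\to(x,i)$ of capacities $a^r_{xy}$ and $b^r_{xy}$, for $1\le i\le K-r$.
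- Ordering edges $(x,i+1)\to(x,i)$ of infinite capacity.

**Theorem 1.** *Delete all ordering edges and take any minimum cut of the remaining graph. Let $u_x$ be the largest $i$ such that $(x,i)$ is on the source side. Then $u$ solves (2), and its energy is the value of the cut.*

*Proof:* Describe a cut by the sets $A_x\subset\mathbb Z$ of indices on the source side, completed so that $(-\infty,0]\subset A_x\subset(-\infty,K]$. The prior edges contribute

$$Q(A)=\sum_{(x,y),\,r}a^r_{xy}\,|(A_x-r)\setminus A_y|+b^r_{xy}\,|(A_y-r)\setminus A_x|.$$

This expression is submodular and is unchanged when all $A_x$ are shifted together. The data edges contribute $\rho_x(i)$ for each *descent*, that is, each $i\in A_x$ with $i+1\notin A_x$. If $A_x=(-\infty,u_x]$ for all $x$, the total is the energy of $u$.

Now form the cuts $A'_x=A_x\cup(A_x-1)$ and $A''_x=A_x\cap(A_x+1)$. Every descent of $A'_x$ or $A''_x$ is a descent of $A_x$. Moreover,

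$$Q(A')+Q(A'')=Q(A\cup(A-1))+Q(A\cap(A-1))\le 2Q(A).$$

Hence $A'$ is a minimum cut whenever $A$ is. After $K$ repetitions we reach the cut $(-\infty,\max A_x]$. □

The last inequality is a form of translation submodularity [17]. It relies on shifting the labels, which is not possible in a general label space.

## 3 An Unconstrained Approach

### 3.1 Lifting to Signed Measures

Let $(\Gamma,d)$ be a compact metric space. Let $\mathcal M$ be the set of finite signed Borel measures on $\Gamma$ of total mass one, and let $\mathcal P\subset\mathcal M$ be the probability measures. We write $\mu=\mu^+-\mu^-$. Measures of mass zero carry the Kantorovich–Rubinstein norm

$$\|\nu\|=\sup\Big\{\int f\,d\nu:\ \operatorname{Lip}(f)\le1\Big\}.$$

We use the following standard facts.

- The norm may be computed in any closed subset that carries $\nu$.
- It metrizes weak convergence on the compact set $\mathcal P$.
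- For $\mu\in\mathcal P$ we have $\|\mu-\delta_j\|=\int d(\cdot,j)\,d\mu$.
- For finite $\Gamma$, the unit ball is the convex hull of the measures $(\delta_i-\delta_j)/d(i,j)$.

**Definition 1.** For a finite graph with weights $w_{xy}\ge0$ and Borel data terms $\rho_x:\Gamma\to[0,\infty]$, the *signed energy* of $\mu\in\mathcal M^{\mathcal V}$ is

$$F(\mu)=\sum_{(x,y)\in\mathcal E}w_{xy}\|\mu_x-\mu_y\|+\sum_{x\in\mathcal V}\int\rho_x\,d|\mu_x|. \tag{3}$$

On $\mathcal P^{\mathcal V}$ this is the earthmover relaxation [7]. On $\mathcal M^{\mathcal V}$ it is the graph analogue of (1), with $\mu=-\partial_\gamma\phi$.

**Definition 2.** The space $\Gamma$ has the *medoid property* if, for every finite nonempty $S\subset\Gamma$ and all weights $\alpha_j\ge0$, the function $\ell\mapsto\sum_{j\in S}\alpha_jd(\ell,j)$ attains its minimum over $\Gamma$ at a point of $S$.

**Theorem 2.** *For a compact metric space $\Gamma$ the following are equivalent.*

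*(a) $\Gamma$ has the medoid property.*

*(b) There is a map $R:\mathcal M\to\mathcal P$ such that, for all $\mu,\nu\in\mathcal M$,*

$$\|R\mu-R\nu\|\le\|\mu-\nu\|\qquad\text{and}\qquad R\mu\le\mu^+. \tag{4}$$

*(c) Every energy (3) has the same infimum on $\mathcal M^{\mathcal V}$ as on $\mathcal P^{\mathcal V}$.*

*(d) Statement (c) holds for all star graphs.*

*Proof:* Applying $R$ at every node increases no term of (3). Hence (b) implies (c), and (c) clearly implies (d).

**(a) implies (b).** Assume first that $\Gamma$ is finite with at least two points. For $\eta>0$ let $d_\eta$ be the metric obtained by adding $\eta$ to all nonzero distances.

Fix $\ell\in\Gamma$ and put $S=\Gamma\setminus\{\ell\}$. For every probability vector $\alpha$ on $S$, the medoid property applied to the support of $\alpha$ gives a point $k$ in that support with

$$\sum_j\alpha_j\big(d_\eta(k,j)-d_\eta(\ell,j)\big)\le-\eta\alpha_k<0.$$

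By the minimax theorem for matrix games, there is a probability vector $h_\ell$ on $S$ with

$$\sum_k h_\ell(k)\,d_\eta(k,j)<d_\eta(\ell,j)\qquad\text{for all }j\in S. \tag{5}$$

Since the inequalities are strict, we may assume $h_\ell>0$ on $S$.

Consider the linear map $\Pi_\ell\mu=\mu+\mu(\ell)(h_\ell-\delta_\ell)$. It fixes $\delta_i-\delta_j$ for $i,j\in S$ and sends $\delta_\ell-\delta_j$ to $h_\ell-\delta_j$. By (5), it does not increase the norm associated with $d_\eta$. Define

$$T_\ell\mu=\begin{cases}\Pi_\ell\mu&\text{if }\mu(\ell)<0,\\ \mu&\text{otherwise.}\end{cases}$$

The two pieces agree where $\mu(\ell)=0$. Splitting a segment at this hyperplane shows that $T_\ell$ is nonexpansive. It raises one negative coordinate to zero and raises no other coordinate, so $(T_\ell\mu)^+\le\mu^+$.

Starting from $\mu\in\mathcal M$, apply the maps $T_\ell$ in cyclic order. The positive parts decrease and never vanish, so some coordinate $j$ stays positive forever. A step that removes the amount $\tau$ of negative mass from $\ell$ lowers this coordinate by $\tau h_\ell(j)$. The amounts $\tau$ therefore have a finite sum. Consequently the iterates converge, and their limit $R_\eta\mu$ is nonnegative. The map $R_\eta$ satisfies (4) for the metric $d_\eta$.

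Now let $\Gamma$ be compact and take $\mu_1,\dots,\mu_r\in\mathcal M$. Choose a Borel map $q$ onto a finite subset that moves every point by at most $\eta$. This subset inherits the medoid property. Apply the finite case to the image measures $q_\#\mu_i$, with an added constant small enough to change their pairwise distances by at most $\eta$. We obtain probability measures $\nu_i^\eta\le q_\#(\mu_i^+)$ with

$$\|\nu_i^\eta-\nu_j^\eta\|\le\|q_\#\mu_i-q_\#\mu_j\|+\eta.$$

As $\eta\to0$, we have $\|q_\#\mu_i-\mu_i\|\to0$ and $q_\#(\mu_i^+)\to\mu_i^+$ weakly. A subsequence thus yields $\nu_i\in\mathcal P$ with $\nu_i\le\mu_i^+$ and $\|\nu_i-\nu_j\|\le\|\mu_i-\mu_j\|$.

So any finitely many of the conditions (4) can be met together. Each is a closed condition in the compact product space $\mathcal P^{\mathcal M}$. Hence all of them can be met together.

**(d) implies (a).** We first prove a claim.

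*Claim.* Let $Y\subset\Gamma$ be finite, and let $\sigma\in\mathcal M$ and $\sigma_1,\dots,\sigma_r\in\mathcal P$ be supported in $Y$. Then some $\nu\in\mathcal P$ supported in $Y$ satisfies $\|\nu-\sigma_j\|\le\|\sigma-\sigma_j\|$ for all $j$.

To see this, let $C$ be the set of vectors $(a_j,b_{j\ell})$, with $j\le r$ and $\ell\in Y$, for which there are probability measures $\nu,\nu_1,\dots,\nu_r$ on $Y$ with

$$a_j\ge\|\nu-\nu_j\|,\qquad b_{j\ell}\ge\nu_j(\ell).$$

This set is closed, convex and upward closed. If it contains the point $(\|\sigma-\sigma_j\|,\sigma_j(\ell))$, then $\nu_j\le\sigma_j$ forces $\nu_j=\sigma_j$, and the claim holds.

Otherwise, a linear functional with nonnegative coefficients $(w_j,\rho_j(\ell))$ separates this point strictly from $C$. Use the coefficients as edge weights and leaf data terms of a star. Give the center the data term zero on $Y$, and set all data terms to $\infty$ outside $Y$. Then $(\sigma,\sigma_1,\dots,\sigma_r)$ has energy below the infimum over $\mathcal P^{\mathcal V}$. This contradicts (d) and proves the claim.

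Now let $S\subset\Gamma$ have $s\ge2$ points, the case $s=1$ being trivial. Let $\ell\notin S$ and put $\pi=\sum_{k\in S}\delta_k$. Apply the claim with

$$Y=S\cup\{\ell\},\qquad \sigma=\frac{\pi-\delta_\ell}{s-1},\qquad\sigma_j=\frac{\pi-\delta_j}{s-1}\quad(j\in S).$$

With the resulting $\nu$, the measure $g=\pi-(s-1)\nu\in\mathcal M$ satisfies $\|g-\delta_j\|\le d(\ell,j)$ for all $j\in S$. Also $\theta=-g(\ell)\ge0$.

The convex combination $g'=(g+\theta\delta_\ell)/(1+\theta)$ satisfies the same inequalities and is supported in $S$. Apply the claim again with $Y=S$, $\sigma=g'$ and $\sigma_j=\delta_j$. It gives a probability vector $h$ on $S$ with $\sum_kh(k)d(k,j)\le d(\ell,j)$ for all $j\in S$. Multiplying by $\alpha_j$ and summing over $j$ shows that some $k\in S$ is at least as good a median as $\ell$. □

Theorem 2 compares two convex problems. It does not assert that the earthmover relaxation is tight, which fails in general for the Potts metric.

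### 3.2 The Spatially Continuous Model

Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $\Gamma=[0,1]$. Let $D$ be the set of $\phi\in BV(\Omega\times(-1,2))$ with values in $[0,1]$ such that $\phi=1$ for $\gamma<0$ and $\phi=0$ for $\gamma>1$. Jumps at the two ends of $\Gamma$ are thus charged like all others. The symbol $\nabla$ denotes the derivative in $x$.

By slicing [18], $\mu_x=-\partial_\gamma\phi(x,\cdot)$ belongs to $\mathcal M$ for almost every $x$. The energy (1) and the labeling energy of $u\in BV(\Omega;\Gamma)$ are

$$E(\phi)=\int|\nabla\phi|+\int_\Omega\int_\Gamma\rho\,d|\mu_x|\,dx,\qquad J(u)=\int_\Omega|\nabla u|+\int_\Omega\rho(x,u(x))\,dx.$$

The co-area formula gives $J(u)=E(\mathbf 1_{\{u>\gamma\}})$.

**Theorem 3.** *Let $\rho\ge0$ be bounded and Borel. For every $\phi\in D$ there is a function $\hat\phi\in D$, nonincreasing in $\gamma$, whose thresholded labelings $u_s(x)=|\{\gamma\in\Gamma:\hat\phi(x,\gamma)>s\}|$ satisfy*

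$$\int_0^1J(u_s)\,ds=E(\hat\phi)\le E(\phi)-\int_\Omega\int_\Gamma\rho\,d\mu_x^-\,dx. \tag{6}$$

*In particular, $\inf E=\inf J$. If $\phi$ minimizes $E$, then almost every $u_s$ minimizes $J$. If in addition $\rho>0$, then $\phi=\hat\phi$.*

*Proof:* The interval has the medoid property (see Section 4.1). Take $R$ from Theorem 2 and set $\hat\phi(x,\gamma)=(R\mu_x)((\gamma,\infty))$. On the line, the norm $\|\cdot\|$ is the $L^1$ distance between distribution functions. Therefore $\hat\phi$ is measurable and

$$\|\hat\phi(x,\cdot)-\hat\phi(y,\cdot)\|_{L^1}\le\|\phi(x,\cdot)-\phi(y,\cdot)\|_{L^1}.$$

Taking difference quotients on subdomains compactly contained in $\Omega$ gives $\int|e\cdot\nabla\hat\phi|\le\int|e\cdot\nabla\phi|$ for every unit vector $e$. Averaging over $e$ gives $\int|\nabla\hat\phi|\le\int|\nabla\phi|$. Together with $R\mu_x\le\mu_x^+$, this proves the inequality in (6).

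For the equality, note that $u_s(x)>\gamma$ if and only if $\hat\phi(x,\gamma)>s$. Hence the co-area formula identifies the regularizers. For uniformly distributed $s$, the label $u_s(x)$ has law $R\mu_x$, which identifies the data terms.

The statements on infima and on $u_s$ follow from (6). If $\phi$ is a minimizer and $\rho>0$, then (6) forces $\mu_x^-=0$ almost everywhere. Then $R\mu_x\le\mu_x$, and the two measures are equal. □

The same map works for the isotropic regularizers of [8,9]. For finite $\Gamma$ and vectors $Z_\ell\in\mathbb R^n$ with sum zero, put

$$\Psi(Z)=\sup\Big\{\sum_\ell p(\ell)\cdot Z_\ell:\ p:\Gamma\to\mathbb R^n\text{ is 1-Lipschitz}\Big\}.$$

**Proposition 1.** *Let $\Gamma$ be finite with the medoid property, and let $R$ satisfy (4). Then $\int\Psi(\nabla(R\circ\mu))\le\int\Psi(\nabla\mu)$ for all $\mu\in BV(\Omega;\mathcal M)$. Hence nonnegativity can be dropped for this regularizer as well.*

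*Proof:* Let $L$ be a linear contraction of the measures of mass zero, and fix a label $\ell_0$. If $p$ is 1-Lipschitz, so is $\ell\mapsto\int p\,dL(\delta_\ell-\delta_{\ell_0})$. Thus $\Psi(LZ)\le\Psi(Z)$, where $L$ acts on each spatial component.

A mollification of $R$ is smooth and nonexpansive, so its derivatives are linear contractions. The chain rule gives the inequality for mollified $R$ and $\mu$ on interior subdomains. Lower semicontinuity gives the general case. □

### 3.3 Overhangs of Weighted Minimal Surfaces

We return to $\Gamma=[0,1]$ and let the cost of a discontinuity depend on both pixel and label. Let $w>0$ be smooth on $\overline\Omega\times\Gamma$, and let $\rho,c\ge0$ be continuous there. Consider

$$E_{w,c}(\phi)=\int w|\nabla\phi|+\int_\Omega\Big(\int_\Gamma\rho\,d|\mu_x|+\int_\Gamma c\,d\mu_x^-\Big)dx. \tag{7}$$

The function $c$ penalizes overhangs. We call (7) *exact* if its infimum over $D$ equals its infimum over the subgraphs $\mathbf 1_{\{u>\gamma\}}$.

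**Definition 3.** For $x\in\Omega$ and $0<t<1$, the *folding threshold* of $w$ is

$$\kappa_w(x,t)=\sup_{0\le a<t<b\le1}\frac{|W_1\nabla W_2-W_2\nabla W_1|}{W_1+W_2}, \tag{8}$$

where $W_1(x)=\int_a^tw(x,\gamma)\,d\gamma$ and $W_2(x)=\int_t^bw(x,\gamma)\,d\gamma$.

**Theorem 4.** *If $c\ge\kappa_w$ on $\Omega\times(0,1)$, then (7) is exact for every continuous $\rho\ge0$. If $n\ge2$ and $c<\kappa_w$ at some point of $\Omega\times(0,1)$, then there is a Lipschitz $\rho\ge0$ for which (7) is not exact.*

*Proof:* **Sufficiency.** Let $\phi\in D$ and $t_j=j/N$. Replace $\phi(x,\cdot)$ on $(t_{i-1},t_i)$ by its mean $\phi_i(x)$. Put

$$\phi_0=1,\qquad\phi_{N+1}=0,\qquad\mu_j=\phi_j-\phi_{j+1},\qquad w_i=\int_{t_{i-1}}^{t_i}w\,d\gamma.$$

The resulting step function has energy

$$\sum_{i=1}^N\int_\Omega w_i|\nabla\phi_i|+\sum_{j=0}^N\int_\Omega\big(\rho(x,t_j)|\mu_j|+c(x,t_j)\mu_j^-\big)\,dx. \tag{9}$$

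Here $\mu_j=\int(1-N|\gamma-t_j|)^+d\mu_x(\gamma)$, and these hat functions sum to one on $\Gamma$. Jensen's inequality and the uniform continuity of $w,\rho,c$ bound (9) by $E_{w,c}(\phi)+o(1)$ as $N\to\infty$.

By strict approximation in $BV$ [18] and truncation, we may further assume that the $\phi_i$ are locally Lipschitz, at an arbitrarily small cost in (9). It suffices to find a nonincreasing step function of no larger energy, since thresholding as in Theorem 3 then yields a labeling.

At each $x$, let $(\hat\phi_i)_{i=1}^N$ be the nonincreasing least squares fit to $(\phi_i)_{i=1}^N$ with weights $w_i(x)$. Write $m_{pq}$ for the weighted mean of the $\phi_i$ with $p<i\le q$. We use two classical facts [16, Ch. 1]. First,

$$\hat\phi_i=\min_{p<i}\max_{q\ge i}m_{pq},$$

so $\hat\phi_i$ is locally Lipschitz with values in $[0,1]$. Second, the indices split into blocks $B=\{p+1,\dots,q\}$ on which $\hat\phi_i=m_{pq}=:m$ and

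$$S_j:=\sum_{p<i\le j}w_i(\phi_i-m)\le0,\qquad S_p=S_q=0.$$

In particular $\phi_{p+1}\le m\le\phi_q$. At a block boundary, including the two ends, the jump of $\hat\phi$ therefore lies between $0$ and $\mu_j$. Inside a block it is zero. So the $\rho$-term of (9) does not increase, and the $c$-term disappears.

Lipschitz functions have the same gradient almost everywhere on the set where they coincide. Hence, for almost every $x$ and each of its blocks, $\nabla\hat\phi_i=\nabla m_{pq}$ on $B$. Moreover,

$$\Big(\sum_{i\in B}w_i\Big)\nabla m_{pq}=\sum_{i\in B}w_i\nabla\phi_i+\sum_{i\in B}(\phi_i-m)\nabla w_i. \tag{10}$$

To bound the last sum, fix a unit vector $e$. For $p\le j\le q$ put

$$s_j=\sum_{p<i\le j}w_i,\qquad G_j=\sum_{p<i\le j}\partial_ew_i.$$

Let $C$ be the least concave majorant of the points $(s_j,G_j)$. Let $\lambda_i$ be its slope on $[s_{i-1},s_i]$, and put $g_j=C(s_j)-G_j\ge0$. Then $g_p=g_q=0$. If $g_j>0$, then $C(s_j)$ lies on a chord between indices $j_1<j<j_2$. With $(a,t,b)=(t_{j_1},t_j,t_{j_2})$ this gives

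$$g_j=\frac{W_1\partial_eW_2-W_2\partial_eW_1}{W_1+W_2}\le\kappa_w(x,t_j).$$

Since $\partial_ew_i=\lambda_iw_i-(g_i-g_{i-1})$, summation by parts yields

$$\sum_{i\in B}(\phi_i-m)\partial_ew_i=\sum_{p<j<q}(\lambda_j-\lambda_{j+1})S_j-\sum_{p<j<q}g_j\mu_j\le\sum_{p<j<q}\kappa_w(x,t_j)\mu_j^-.$$

The inequality uses $\lambda_j\ge\lambda_{j+1}$ and $S_j\le0$. As $e$ was arbitrary, we can insert this bound into (10) and sum over the blocks:

$$\sum_iw_i|\nabla\hat\phi_i|\le\sum_iw_i|\nabla\phi_i|+\sum_{0<j<N}\kappa_w(x,t_j)\mu_j^-.$$

If $c\ge\kappa_w$, the disappearance of the $c$-term pays for this increase.

**Necessity.** Choose $x_0\in\Omega$ and $a<t<b$ such that, with $V=W_1+W_2$,

$$k=\frac{W_1\nabla W_2-W_2\nabla W_1}{V}(x_0)\qquad\text{satisfies}\qquad|k|>c(x_0,t).$$

Let $e=-k/|k|$. Since $n\ge2$, there is a unit vector $e'\perp e$. For $H\in\mathbb R$ define

$$\theta(x)=e\cdot(x-x_0)+\tfrac H2\big(e'\cdot(x-x_0)\big)^2,\qquad A=\{\theta<0\},\qquad\nu=\frac{\nabla\theta}{|\nabla\theta|}.$$

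Then $\nu(x_0)=e$ and $\operatorname{div}\nu(x_0)=H$. For $H=-\partial_eV(x_0)/V(x_0)$, we have $\operatorname{div}(V\nu)=0$ and $\operatorname{div}(W_2\nu)=-|k|$ at $x_0$. Increase $H$ slightly. On a small ball $U\Subset\Omega$ around $x_0$ we then have

$$\operatorname{div}(V\nu)>0,\qquad\operatorname{div}(W_2\nu)+c(\cdot,t)<0,\qquad\operatorname{div}(W_1\nu)>0, \tag{11}$$

where the third inequality follows from the first two. Put

$$Z=\big(A^c\times\{a\}\big)\cup\big(\overline{U\setminus A}\times\{t\}\big)\cup\big(\overline{A\cup U}\times\{b\}\big),\qquad\rho_M=M\operatorname{dist}(\cdot,Z).$$

Write $\operatorname{Per}_W(A)=\int_\Omega W|\nabla\mathbf 1_A|$.

*A folded surface costs less than $\operatorname{Per}_V(A)$.* Take $0\le\zeta\in C_c^\infty(U)$ with $\zeta(x_0)>0$, and let $A^\tau=\{\theta<\tau\zeta\}$ for $\tau\ge0$. Let $\phi$ equal $1$ below $a$, $\mathbf 1_A$ on $(a,t)$, $\mathbf 1_{A^\tau}$ on $(t,b)$, and $0$ above $b$. Its derivative in $\gamma$ is carried by $Z$. For every $M$, its energy is therefore

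$$E^\tau=\operatorname{Per}_{W_1}(A)+\operatorname{Per}_{W_2}(A^\tau)+\int_{A^\tau\setminus A}c(x,t)\,dx.$$

By the first variation formula and (11),

$$\frac{d}{d\tau}\Big|_{\tau=0}E^\tau=\int_{\partial A\cap U}\big(\operatorname{div}(W_2\nu)+c(\cdot,t)\big)\frac{\zeta}{|\nabla\theta|}\,d\mathcal H^{n-1}<0.$$

Fix $\tau>0$ with $E^\tau<E^0=\operatorname{Per}_V(A)$.

*No graph contained in $Z$ does.* Suppose $(x,u(x))\in Z$ almost everywhere. Up to null sets in $\Omega$, the sets $A_1=\{u>a\}$ and $A_2=\{u>t\}$ satisfy $A\subset A_2\subset A_1\subset A\cup U$. The regularizer of $u$ is $\operatorname{Per}_{W_1}(A_1)+\operatorname{Per}_{W_2}(A_2)$. If it is finite, the divergence theorem for the fields $W_i\nu$ gives

$$\sum_{i=1}^2\big(\operatorname{Per}_{W_i}(A_i)-\operatorname{Per}_{W_i}(A)\big)\ge\int_{A_1\setminus A_2}\operatorname{div}(W_1\nu)+\int_{A_2\setminus A}\operatorname{div}(V\nu)\ge0.$$

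Finally, suppose that (7) were exact for every $\rho_M$. Then there would be labelings $u_M$ of energy at most $E^\tau+1/M$. They are bounded in $BV$, so a subsequence converges almost everywhere as $M\to\infty$. By Fatou's lemma, the graph of the limit lies in $Z$. By lower semicontinuity, its regularizer is at most $E^\tau<\operatorname{Per}_V(A)$. This contradicts the previous paragraph. □

## 4 Examples

### 4.1 Label Spaces That Need No Constraint

**Proposition 2.** *The following compact spaces have the medoid property:*

*(i) subsets of a line or a circle with metric $g\circ d_0$, where $d_0$ is the arc length distance and $g$ is concave and nondecreasing, with $g(0)=0$ and $g>0$ elsewhere;*

*(ii) ultrametric spaces.*

*Proof:* (i) Between consecutive points of $S$, each function $d_0(\cdot,j)$ with $j\in S$ is concave. Hence so is $\sum_j\alpha_jg(d_0(\cdot,j))$, and its minimum there is attained at an endpoint. On the line, this sum is also nondecreasing as one moves away from the convex hull of $S$.

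(ii) If $k\in S$ is nearest to $\ell$, then $d(k,j)\le\max\{d(k,\ell),d(\ell,j)\}=d(\ell,j)$ for all $j\in S$. □

This includes Total Variation, its cyclic version, truncated linear priors and the Potts model.

### 4.2 Label Spaces That Need It

Two-dimensional labels, as used for optical flow, behave differently. In the $\ell_p$ plane with $1\le p<\infty$, the four grid neighbors of the origin have total distance $4$ from the origin and $2+2^{1+1/p}>4$ from any one of themselves. A label set containing these five points therefore needs the constraint.

For an explicit gap, take labels $1,2,3$ at mutual distance $2$ and a label $0$ at distance $1$ from each. Consider a star with three leaves and unit weights. The center may use every label for free. Leaf $j$ may use only the labels in $\{1,2,3\}\setminus\{j\}$, also for free.

Each label at the center has total distance at least $2$ from the three lists, so every nonnegative solution costs at least $2$. But the measures

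$$\mu_j=\tfrac12(\delta_1+\delta_2+\delta_3-\delta_j),\qquad j=0,1,2,3,$$

with $\mu_0$ at the center, cost only $3/2$.

Positivity of $\rho$ is needed for the last statement of Theorem 3. Suppose $\rho=\rho(\gamma)$ vanishes exactly at $\frac18,\frac14,\frac34$. The indicator of $\{\gamma<\frac18\}\cup\{\frac14<\gamma<\frac34\}$ is then a folded minimizer of energy zero. The layer cake formula of [10] turns it into the non-optimal label $\frac58$, whereas the rounding in Theorem 3 returns an optimal labeling.

### 4.3 Weights

**Proposition 3.** *Let $\Omega$ be connected, $n\ge2$, and $w$ as in Section 3.3. The model (7) with $c=0$ is exact for all continuous $\rho\ge0$ if and only if $w(x,\gamma)=f(x)g(\gamma)$.*

*Proof:* By Theorem 4, exactness for all such $\rho$ means $\kappa_w=0$. This says that $\nabla\log W_1=\nabla\log W_2$ for all $a<t<b$, which clearly holds for products. Conversely, shrinking one of the two intervals gives, for $0<s<t<1$,

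$$\nabla\log w(x,s)=\nabla\log\int_s^tw\,d\gamma=\nabla\log w(x,t).$$

So $\nabla\log w$ does not depend on $\gamma$, and $w$ is a product. □

Thus image edges may be used as weights without risk of a gap. For other weights, Theorem 4 makes the large constant of [2] sharp in the continuous setting. Since $|\mu_x|(\Gamma)=1+2\mu_x^-(\Gamma)$, adding a constant $\lambda\ge0$ to $\rho$ amounts to the penalty $c=2\lambda$. For $n\ge2$, the least constant that works for all continuous $\rho\ge0$ is therefore $\frac12\sup\kappa_w$.

## 5 Conclusion

We have determined when lifted multi-label problems with nonnegative data terms need an ordering constraint. For compact label metrics on graphs, the answer is the medoid property. For smoothly weighted Total Variation in dimension at least two, it is the threshold (8). In particular, both the continuous model of Pock et al. and Ishikawa's graph are exact without any device that forbids folds.

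Two questions remain open. The necessity in Theorem 2 is proved on graphs, and we do not know whether every failure of the medoid property also appears on a convex planar domain with an unweighted regularizer. Our results also do not cover the isotropic forward difference stencil used in the experiments of [10], which couples three pixels in each term.
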